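\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Planning Against a Three-Action Replicator Learner\\ Is Weakly NP-Hard in Rank-1 Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

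\begin{document}
\maketitle

\begin{abstract}
An optimizer who knows that its opponent follows Replicator Dynamics can choose its play so as to steer that opponent. Overman recently proved that the optimizer's value is NP-hard to approximate in bimatrix games with $\rank(A+B)=1$. That reduction needs a growing number $m$ of learner actions, and it left open whether the problem is fixed-parameter tractable, or even polynomial for $m=3$.

We show that three actions already suffice for hardness. With payoffs encoded in binary, approximating the value within additive error $1/10$ is NP-hard for rank-one games with $m=3$ and a uniform initial state. This threshold is exact: in games of any rank, the value can be computed to $\ell$ bits in time polynomial in $\ell$ and the input length when the learner has two actions or, more generally, a one-dimensional log-odds state. The hardness is weak, since for payoffs in $[0,1]$, unit learning rate, $n$ optimizer actions and horizon $T$, dynamic programming achieves error $1/10$ in $(nT)^{O(m)}$ steps. In that regime we prove that rank-one planning is W[1]-hard in $m$, and that the exponent cannot be reduced to $o(m)$ under the Exponential Time Hypothesis.
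\end{abstract}

\section{Introduction}

A player who faces a known learning algorithm is solving a control problem. Each action earns an immediate payoff and also moves the learner's state, which determines the payoffs available later \cite{braverman,deng}. Assos, Dagan, and Daskalakis \cite{add} studied this problem for a bimatrix game $(A,B)$ in which the row player, the \emph{optimizer}, plans against a column player, the \emph{learner}, who follows Replicator Dynamics. They reduced the zero-sum case to convex optimization and proposed games with $\rank(A+B)=1$ as the next case to examine.

Overman \cite{overman} proved that the rank-one case is NP-hard. The reduction is from \textsc{Clique} and uses four learner actions per edge. Its hardness is static: it comes from choosing one mixed strategy in a high-dimensional simplex. The same paper shows that optimal play against a two-action learner has a simple block structure under a sign condition, and it suggests the dimension of the learner's state as a parameter that may govern tractability. Its first open question asks whether rank-one planning is fixed-parameter tractable in the number $m$ of learner actions or in the dimension $\deff$ of the learner's log-odds state. It singles out the case
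\[
    m=3.
\]

We answer this question negatively. A three-action learner has only two state variables, and in a rank-one game the path-dependent part of the reward sees them through one scalar. Even so, the optimizer can be confronted with arbitrarily many binary decisions, made one after another, whose best joint choice solves an NP-complete problem.

\subsection{Our contributions}

Our main result is hardness at the smallest possible size of the learner.

\begin{theorem}[Informal]
For rank-one games with three learner actions and binary-encoded payoffs, it is NP-hard to approximate the optimal value against Replicator Dynamics within $1/10$. It is also NP-hard to compute a given number of bits of the value when the payoffs lie in $[-1,1]$ and the horizon and learning rate equal one. With two learner actions, or more generally with $\deff\le1$, both tasks can be done in polynomial time in games of any rank.
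\end{theorem}

The reduction is from \textsc{Partition}. The hard games are zero-sum in two of their three columns, and they satisfy the sign condition of the two-action ordering theorem in \cite{overman}. The difficulty lies in the timing of play. Indeed, we show that the value of the best constant strategy is computable in polynomial time for every fixed $m$. A reduction that works through constant strategies, as the one in \cite{overman} does, therefore cannot give this theorem unless $\mathsf P=\mathsf{NP}$.

The theorem needs exponentially large numbers or exponentially small errors. This cannot be avoided, because a standard discretization is pseudo-polynomial for each fixed $m$. One could still hope for fixed-parameter tractability when payoffs are bounded and the horizon is polynomial. We exclude this too: that version is W[1]-hard in $m$, and under the Exponential Time Hypothesis (ETH) the exponent of the discretization is optimal up to a constant factor.

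\subsection{Related work}

\paragraph{Strategizing against learning agents.}
Braverman, Mao, Schneider, and Weinberg \cite{braverman} showed how to exploit mean-based learners in auctions. Deng, Schneider, and Sivan \cite{deng} formulated the corresponding control problem for general games. Hardness was first proved against a learner that best responds to the history \cite{add}. Assos, Dagan, and Rajaraman \cite{adr} obtained a gap linear in the horizon against Multiplicative Weights Update (MWU), and Su and Vlatakis-Gkaragkounis \cite{su} extended it to mixed play and to a class of mean-based learners. Ahmadi, Blum, Chakarov, and Dutz \cite{ahmadi} proved hardness against empirical risk minimization in zero-sum games. To our knowledge, all of these reductions, like that of \cite{overman}, let the learner's action set grow with the instance. Their gaps are much larger than ours relative to the horizon, so our theorem does not subsume them. On the positive side, Guo and Mu \cite{guo} treat Hedge in $2\times2$ zero-sum games, and \cite{overman} solves a concave subclass of the two-action rank-one games.

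\paragraph{Techniques.}
We take three ingredients from \cite{overman}: the rank-one reward decomposition, the use of opposite logits to produce a hyperbolic cosine, and normalization by a change of time. Encoding a number problem by a quadratic that rewards extreme choices and penalizes a missed target goes back to Sahni \cite{sahni} and Murty and Kabadi \cite{murty}. Sequences of binary route choices also underlie the hardness of planar bicriteria paths \cite{arkin}. In our setting there are no obstacles or regions to design, because the learner's response is a fixed analytic function. The new step is to create the binary choices from the optimizer's rows alone. Our parameterized lower bound combines the static approach of \cite{overman} with standard reductions to vector-sum problems \cite{patrascu,abboud}.

\section{Model and preliminaries}

We use the model of \cite{add,overman}. The payoff matrices are $A,B\in\R^{n\times m}$, and $\Delta_n$ denotes the probability simplex. Given a horizon $T$, a learning rate $\eta$, and an initial state $h^0\in\R^m$, a strategy is a measurable map $x:[0,T]\to\Delta_n$. It determines
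\[
    z(t)=\int_0^tx,\qquad h(t)=h^0+B^\top z(t),\qquad y(t)=\softmax(\eta h(t)),
\]
where $\softmax(h)_j=\e^{h_j}/\sum_k\e^{h_k}$. The reward and the value are
\[
    R(x)=\int_0^Tx(t)^\top Ay(t)\dd t,\qquad R^*=\sup_xR(x).
\]
Inputs are rational and encoded in binary unless stated otherwise. Computing a number \emph{to $\ell$ bits} means approximating it within $2^{-\ell}$. The parameter $\ell$ is always given in unary.

\begin{definition}[Rank and effective dimension]
A game has rank one if $A+B=uv^\top\ne0$ for some vectors $u,v$. Its effective dimension \cite{overman} is $\deff=\rank\bigl(B(I_m-\frac1m\one\one^\top)\bigr)\le m-1$.
\end{definition}

Let $\Phi(h)=\eta^{-1}\log\sum_j\e^{\eta h_j}$.

\begin{proposition}[Rank-one decomposition \cite{overman}]
\label{prop:decomp}
If $A+B=uv^\top$, then
\[
    R(x)=\Phi(h^0)-\Phi(h(T))+\int_0^T(u^\top x)(v^\top y)\dd t.
\]
\end{proposition}

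\begin{proof}
Substitute $A=uv^\top-B$ and integrate $\frac{\mathrm d}{\mathrm dt}\Phi(h(t))=x^\top By$.
\end{proof}

\section{The tractable side of the threshold}

Three upper bounds limit what a hardness result can say. They are proved in the appendix, and the reductions do not depend on them.

\begin{theorem}[One-dimensional learners]
\label{thm:onedim}
For games of any rank with $\deff\le1$, and any $h^0$, $T$ and $\eta$, the value $R^*$ can be computed to $\ell$ bits in polynomial time. This includes every game with $m=2$.
\end{theorem}

\begin{proposition}[Constant strategies]
\label{prop:constant}
For every fixed $m$, the maximum of $R(x)$ over constant strategies can be computed to $\ell$ bits in polynomial time.
\end{proposition}

\begin{proposition}[Standard discretization]
\label{prop:dp}
If $A,B\in[0,1]^{n\times m}$, $\eta=1$, $h^0=0$, and $T\ge2$ is an integer, then $R^*$ can be approximated within $1/10$ in time $(nT)^{O(m)}$ times a polynomial in the input length.
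\end{proposition}

Thus an NP-hardness proof with fixed $m$ needs at least three learner actions, time-varying play, and large numbers or high precision.

\section{NP-hardness with three learner actions}
\label{sec:hardness}

An instance of \textsc{Partition} consists of positive integers $a_1,\dots,a_N$. It is a yes-instance if $\sum_k\xi_ka_k=0$ for some signs $\xi_k\in\{\pm1\}$. The problem is NP-complete \cite{karp}.

\paragraph{Proof idea.}
Up to a common shift, the three logits are $(s,w,-w)$. The coordinate $s$ advances at nearly unit speed and serves as a clock. The optimizer's rows come in pairs, one pair per \emph{stage}. The path-dependent reward of a row is a decreasing affine function of $y_1$, and the pairs take turns forming the upper envelope of these functions. A good strategy must therefore use the $k$th pair during the $k$th stage.

The two rows of a pair push $w$ in opposite directions. A large $|w|$ lowers $y_1$, which benefits the optimizer, so it pays to commit to one sign $\xi_k$ for the whole stage. All $N$ decisions must share the single coordinate $w$. We make them nearly independent by letting the speed of $w$ grow geometrically from stage to stage, so that each stage overwrites its predecessors. The slopes of the rewards shrink to compensate.

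Finally, the sign $\xi_k$ changes the speed of the clock in proportion to $a_k$. There is a quadratic loss unless the clock finishes exactly on time, and this happens when $\sum_k\xi_ka_k=0$.

\subsection{Statement of the main result}

\begin{theorem}[Three-action hardness]
\label{thm:main}
Consider rational games with $m=3$, $h^0=0$, $\eta=T=1$, and
\[
    A+B=uv^\top,\qquad u>0,\qquad v=(-1,0,0)^\top.
\]
Each of the following tasks is NP-hard:
\begin{enumerate}[label=(\roman*)]
    \item approximating $R^*$ within additive error $1/10$;
    \item computing $R^*$ to $\ell$ bits when $A,B\in[-1,1]^{n\times3}$.
\end{enumerate}
\end{theorem}

\subsection{The reduction}

Assume $N\ge2$, and let $W=\sum_ka_k$. Set
\begin{equation}
    \tau=\frac1{N+1},\qquad
    \delta=\frac{\tau^3}{2^{15}W^2},\qquad
    L=\delta^{-2N},\qquad
    \zeta=\frac1{L^2},\qquad
    \eps=\frac{\zeta}{2W}.
\end{equation}
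These numbers have polynomial bit length, and $N/L\le W/L\le\delta^3$. There are $N+1$ stages, with speeds $\theta_k$ and slopes $\lambda_k$ given by
\[
    \theta_k=\delta^{N+1-k},\quad\lambda_k=\theta_k^{-2}\quad(k\le N),
    \qquad
    \theta_{N+1}=2\delta,\quad\lambda_{N+1}=1.
\]
Put $a_{N+1}=0$. The last stage only serves to return $w$ to zero. Note that $L=\lambda_1>\dots>\lambda_{N+1}$, and that consecutive slopes differ by at least one.

Let $t_k=k\tau$. Let $I_k=[t_{k-1},t_k)$ for $k\le N$ and $I_{N+1}=[t_N,2]$, and write $\lambda(r)=\lambda_k$ for $r\in I_k$. For $r\in[0,2]$ define
\[
    p(r)=\frac{\e^r}{\e^r+2},\qquad
    \varphi(r)=\int_r^1\lambda p',\qquad
    \alpha_k=\varphi(t_k)+\lambda_kp(t_k),\qquad
    \varphi_k(r)=\alpha_k-\lambda_kp(r).
\]
On this interval $p'=p(1-p)\in[\frac18,\frac14]$ and $|p''|\le\frac14$. Since $\varphi(r)-\varphi_k(r)=\int_r^{t_k}(\lambda-\lambda_k)p'$, we have
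\begin{equation}
    \tfrac18\dist(r,I_k)\le\varphi(r)-\varphi_k(r)\le\tfrac L4\dist(r,I_k).
    \label{eq:envelope}
\end{equation}

Fix a scale $\Lambda>0$, to be chosen later. The optimizer has a row $(k,\xi)$ for each $k\in[N+1]$ and $\xi\in\{\pm1\}$. Put
\[
    \beta_{k\xi}=\frac1{1+\eps\xi a_k},\qquad
    u_{k\xi}=\Lambda\lambda_k\beta_{k\xi},\qquad
    c_{k\xi}=\bigl(p(1)+\Lambda\alpha_k\bigr)\beta_{k\xi}.
\]
With $v=(-1,0,0)^\top$, define the game by
\begin{equation}
\boxed{
    B_{(k,\xi),\cdot}=\bigl(\beta_{k\xi},\ \eps\xi\theta_k,\ -\eps\xi\theta_k\bigr)-c_{k\xi}(1,1,1),
    \qquad A=uv^\top-B.}
    \label{eq:game}
\end{equation}
Only the numbers $c_{k\xi}$ may be irrational. We round them in Section~\ref{sec:complete}.

For a strategy $x$, define
\[
    s(t)=\int_0^t\sum_{k,\xi}x_{k\xi}\beta_{k\xi},\qquad
    \omega(t)=\int_0^t\sum_{k,\xi}x_{k\xi}\,\xi\theta_k,\qquad
    w=\eps\omega,\qquad
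    \psi=\log\cosh w,\qquad
    \gamma=s-\psi.
\]
The learner's logits are $(s,w,-w)$ plus a common shift. Hence
\[
    y_1=\frac{\e^s}{\e^s+2\cosh w}=p(\gamma).
\]
We have $|\omega|,|\dot\omega|\le2\delta\le1$, so $|\dot\psi|\le|w\dot w|\le\eps^2$. Also $|\beta_{k\xi}-1|\le\frac32\eps W$. Every strategy therefore satisfies
\begin{equation}
    0\le\psi\le\eps^2/2,\qquad|\dot\gamma-1|\le\zeta,\qquad|\gamma(t)-t|\le\zeta.
    \label{eq:clock}
\end{equation}
In particular, $\gamma$ increases from $0$, stays in $[0,2]$, and ends in $I_{N+1}$.

\subsection{The reward splits into one gain and two losses}

Let
\[
    J(x)=\int_0^1\sum_{k,\xi}x_{k\xi}\beta_{k\xi}\,\varphi_k(\gamma)\dd t,
    \qquad
    C_0=\log3+p(1)-\log(\e+2).
\]

\begin{lemma}[Endpoint term]
\label{lem:endpoint}
Every strategy satisfies $R(x)\le C_0+\Lambda J(x)$, with equality if $s(1)=1$ and $w(1)=0$.
\end{lemma}

\begin{proof}
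We have $\Phi(h(1))=\log\bigl(\e^{s(1)}+2\cosh w(1)\bigr)-\int_0^1c^\top x$. Proposition~\ref{prop:decomp} gives
\[
    R(x)=\log3+p(1)s(1)-\log\bigl(\e^{s(1)}+2\cosh w(1)\bigr)+\Lambda J(x).
\]
Now $\cosh w\ge1$. The concave function $s\mapsto p(1)s-\log(\e^s+2)$ has derivative $p(1)-p(s)$, so it is maximized at $s=1$.
\end{proof}

We compare $J(x)$ with the baseline $J_0=\int_0^1\varphi$. Define
\begin{align*}
    D(x)&=\int_0^1\sum_{k,\xi}x_{k\xi}\beta_{k\xi}\bigl(\varphi(\gamma)-\varphi_k(\gamma)\bigr)\dd t
        &&\text{(loss from using the wrong stage)},\\
    P(x)&=-\int_1^{\gamma(1)}\varphi
        &&\text{(loss from finishing early or late)},\\
    U(x)&=\frac12\int_0^1\lambda(t)p'(t)\omega(t)^2\dd t
        &&\text{(gain from moving $w$)}.
\end{align*}
By \eqref{eq:envelope}, $D(x)\ge0$. Since $\varphi(1)=0$ and $\varphi'\le-1/8$,
\begin{equation}
    P(x)\ge\frac{(1-\gamma(1))^2}{16}.
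    \label{eq:late}
\end{equation}

\begin{lemma}[Uniform expansion]
\label{lem:expansion}
Every strategy satisfies
\begin{equation}
\boxed{
    \bigl|J(x)-\bigl(J_0-D(x)-P(x)+\eps^2U(x)\bigr)\bigr|\le\delta\eps^2.}
\end{equation}
\end{lemma}

\begin{proof}
By definition, $J+D=\int_0^1\varphi(\gamma)\dot s\dd t$. Substitute $\dot s=\dot\gamma+\dot\psi$ and integrate the second term by parts:
\[
    J+D=J_0-P+\varphi(\gamma(1))\psi(1)+\int_0^1\lambda(\gamma)p'(\gamma)\dot\gamma\,\psi\dd t.
\]
By \eqref{eq:clock}, the boundary term has absolute value at most $\zeta\eps^2/8$. It remains to compare
\[
    X(t)=\lambda(\gamma)p'(\gamma)\dot\gamma\,\psi/\eps^2
    \qquad\text{with}\qquad
    Y(t)=\tfrac12\lambda(t)p'(t)\omega^2.
\]
Both lie in $[0,L/4]$. The times within $\zeta$ of $\{t_1,\dots,t_N\}$ have measure at most $2N\zeta$. At all other times $\lambda(\gamma(t))=\lambda(t)$. Moreover $|p'(\gamma)\dot\gamma-p'(t)|\le\zeta/2$, and $|\psi/\eps^2-\omega^2/2|\le\eps^2/12$ because $|\log\cosh w-w^2/2|\le w^4/12$. So $|X-Y|\le L\zeta/2$ at those times. The total error, divided by $\eps^2$, is at most
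\[
    \frac\zeta8+\frac{NL\zeta}2+\frac{L\zeta}2\le NL\zeta=\frac NL\le\delta.\qedhere
\]
\end{proof}

\subsection{Good strategies follow the schedule}

Define the off-schedule mass of a strategy by
\[
    \mu(x)=\sum_{k=1}^{N+1}\int_{[0,1]\setminus I_k}(x_{k,+}+x_{k,-})\dd t.
\]

\begin{lemma}[Schedule]
\label{lem:schedule}
If $J(x)\ge J_0$, then $\mu(x)\le2/L$.
\end{lemma}

\begin{proof}
Since $P\ge0$ and $U\le L/8$, Lemma~\ref{lem:expansion} gives $D\le L\eps^2/4$. Discard the times within $2\zeta$ of $\{t_1,\dots,t_N\}$, which have measure at most $4N\zeta$. At any remaining time $t\notin I_k$ we have $\dist(\gamma(t),I_k)\ge\zeta$. By \eqref{eq:envelope} and $\beta_{k\xi}\ge1/2$,
\[
    D\ge\frac\zeta{16}(\mu-4N\zeta).
\]
As $\eps\le\zeta/2$, this gives $\mu\le4N\zeta+L\zeta\le2L\zeta=2/L$.
\end{proof}

\subsection{Each stage makes one binary choice}

For $k\le N$ and $t\in[t_{k-1},t_k]$, let
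\[
    b_k(t)=\int_{t_{k-1}}^t(x_{k,+}-x_{k,-}),\qquad
    U_k(x)=\frac12\int_{I_k}p'b_k^2\dd t,\qquad
    U_k^*=\frac12\int_{I_k}p'(t)(t-t_{k-1})^2\dd t.
\]
Write $U^*=\sum_{k\le N}U_k^*$.

\begin{lemma}[Decoupling]
\label{lem:decouple}
If $\mu(x)\le2/L$, then
\begin{equation}
    \Bigl|U(x)-\sum_{k\le N}U_k(x)\Bigr|\le\frac\delta4,
    \qquad
    \Bigl|\frac{1-\gamma(1)}\eps-\sum_{k\le N}a_kb_k(t_k)\Bigr|\le\frac\tau4.
    \label{eq:decouple}
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in I_k$ with $k\le N$, and split the integral defining $\omega(t)$ into three parts. Rows of earlier stages contribute at most $\delta\theta_k$ in absolute value. Rows of stage $k$ played during $I_k$ contribute $\theta_kb_k(t)$. All remaining play is off schedule and contributes at most $\mu\le2\delta^{2N}\le\delta\theta_k$. Thus $|\omega/\theta_k-b_k|\le2\delta$. Since $|b_k|\le\tau\le1/3$,
\[
    |\lambda_k\omega^2-b_k^2|\le2\delta(2\tau+2\delta)\le2\delta.
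\]
In the last stage, $\lambda\omega^2\le4\delta^2\le2\delta$. Integrating against $p'/2\le1/8$ proves the first bound.

For the second, we have $1-\gamma(1)=\int_0^1\sum_{k,\xi}x_{k\xi}(1-\beta_{k\xi})\dd t+\psi(1)$, and $|1-\beta_{k\xi}-\eps\xi a_k|\le2\eps^2W^2$. The quantity to be bounded is therefore at most
\[
    W\mu+2\eps W^2+\eps/2\le4W/L\le\tau/4.\qedhere
\]
\end{proof}

The number $\rho_k=\tau-|b_k(t_k)|\in[0,\tau]$ measures how far stage $k$ is from being spent on a single row of its pair.

\begin{lemma}[Commitment]
\label{lem:commit}
For every strategy and every $k\le N$, we have $U_k(x)\le U_k^*-\tau\rho_k^2/256$.
\end{lemma}

\begin{proof}
The function $t-t_{k-1}-|b_k(t)|$ is nonnegative and $2$-Lipschitz, and it equals $\rho_k$ at $t_k$. On $[t_k-\rho_k/4,t_k]$ it is thus at least $\rho_k/2$, while $t-t_{k-1}\ge\tau/2$. Hence $(t-t_{k-1})^2-b_k^2\ge\rho_k\tau/4$ on that interval. The same difference is nonnegative on the rest of $I_k$. Integrate against $p'/2\ge1/16$.
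\end{proof}

\subsection{Completing the reduction}
\label{sec:complete}

\begin{proposition}[Value gap]
\label{prop:gap}
Let $R_0=C_0+\Lambda(J_0+\eps^2U^*)$ and $\kappa=\Lambda\delta\eps^2$. The game \eqref{eq:game} satisfies
\begin{equation}
\boxed{
    R^*\ge R_0-3\kappa\ \text{ on yes-instances},
    \qquad
    R^*\le R_0-6\kappa\ \text{ on no-instances}.}
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $\sum_k\xi_ka_k=0$. For $k=1,\dots,N$ in turn, play row $(k,\xi_k)$ for time $\tau(1+\eps\xi_ka_k)$. During the $k$th block, $s$ runs from $t_{k-1}$ to $t_k$. These blocks end exactly at time $t_N$, and
\[
    |\omega(t_N)|\le\tau(1+\zeta)\frac{\delta}{1-\delta}\le2\delta\tau=\theta_{N+1}\tau.
\]
So a constant mixture of the two rows of stage $N+1$ brings $\omega$ to zero at time $1$. The resulting strategy has $s(1)=\gamma(1)=1$ and $w(1)=0$. Thus $P=0$, and Lemma~\ref{lem:endpoint} holds with equality.

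During the block of stage $k$, the point $\gamma=s-\psi$ is within $\eps^2/2$ of $I_k$. Its distance from $I_k$ is zero once $s\ge t_{k-1}+\eps^2/2$. Changing variables from $t$ to $s$ and using \eqref{eq:envelope},
\[
    D\le(N+1)\cdot\frac{\eps^2}2\cdot\frac L4\cdot\frac{\eps^2}2\le\delta\eps^2.
\]
The $k$th switch occurs within $\eps W$ of $t_k$, so $\mu\le N\eps W\le2/L$. In addition, all but at most $2\eps W=\zeta$ of the time in $I_k$ is spent on row $(k,\xi_k)$, for each $k\le N$. Hence $|b_k(t)|\ge t-t_{k-1}-2\zeta$ and $\sum_kU_k\ge U^*-\zeta$. Lemma~\ref{lem:decouple} gives $U\ge U^*-\delta$. Lemma~\ref{lem:expansion} then gives $J\ge J_0+\eps^2(U^*-3\delta)$, which is the first claim.

Now take a no-instance and any strategy. By Lemma~\ref{lem:endpoint}, it suffices to show that $J\le J_0+\eps^2(U^*-6\delta)$. This is clear if $J<J_0$, because $U^*\ge\tau^3/48>6\delta$. Otherwise Lemmas~\ref{lem:schedule} and~\ref{lem:decouple} apply, and Lemma~\ref{lem:expansion} yields
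\begin{equation}
    J\le J_0-P+\eps^2\Bigl(\sum_{k\le N}U_k+2\delta\Bigr).
    \label{eq:sound}
\end{equation}
If some $\rho_k$ exceeds $\tau/(4W)$, then Lemma~\ref{lem:commit} gives
\[
    \sum_kU_k\le U^*-\frac{\tau^3}{2^{12}W^2}=U^*-8\delta,
\]
and we are done. If not, let $\xi_k$ be the sign of $b_k(t_k)$. The sum $\sum_k\xi_ka_k$ is a nonzero integer, so
\[
    \Bigl|\sum_ka_kb_k(t_k)\Bigr|\ge\tau\Bigl|\sum_k\xi_ka_k\Bigr|-\sum_ka_k\rho_k\ge\frac{3\tau}4.
\]
By \eqref{eq:decouple}, $|1-\gamma(1)|\ge\eps\tau/2$. By \eqref{eq:late}, $P\ge\eps^2\tau^2/64\ge8\delta\eps^2$. Substituting this and $\sum_kU_k\le U^*$ in \eqref{eq:sound} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $c_{k\xi}$ is a rational combination of the numbers $p(t_j)$, so it can be rounded to a rational within $\kappa/4$ in polynomial time. Use the rounded values in \eqref{eq:game}. This preserves $A+B=uv^\top$ and the learner's response to every strategy. It changes the entries of $A$, and hence $R^*$, by at most $\kappa/4$.

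The number $R_0$ can also be computed within $\kappa/4$ in polynomial time. Indeed, the Taylor series of $p$ at zero has rational coefficients and radius of convergence $|\log2+\pi\mathrm i|>3$, so $J_0$ and $U^*$ can be evaluated by termwise integration. By Proposition~\ref{prop:gap}, an estimate of the rounded game's value within $\kappa/2$ decides \textsc{Partition}, by comparison with $R_0-\frac92\kappa$.

For (i), take $\Lambda=1/(\delta\eps^2)$, so that $\kappa=1$. For (ii), take $\Lambda=1/(10L)$ and $\ell=\lceil\log_2(2/\kappa)\rceil$, which is polynomially bounded. We have $0\le\alpha_k\le\lambda_kp(1)\le L$ and $0.57<p(1)<0.58$. Thus $c_{k\xi}\in[0.5,0.7]$ and $u_{k\xi}\le0.11$, and all entries of $A$ and $B$ lie in $[-1,1]$.
\end{proof}

\subsection{Normalization and discrete time}

\begin{lemma}[Normalization]
\label{lem:normalize}
Suppose that $A+B=uv^\top$ with $u>0$, that $h^0=0$, and that $\eta=T=1$. Let $K$ be an integer exceeding the absolute values of all entries of $A$ and $B$, and put
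\[
    A^+=A+K\one\one^\top,\qquad
    B^+=B-K\one\one^\top+\frac{2K}{\min_iu_i}\,u\one^\top.
\]
If $C$ is at least the largest entry of $A^+$ and $B^+$, then $(A^+/C,B^+/C)$ is a rank-one game with entries in $[0,1]$. Its value for $\eta=1$ and $T=C$ is $R^*+K$.
\end{lemma}

\begin{proof}
Both $A^+$ and $B^+$ have positive entries, and every column of their sum is a multiple of $u$. Each row of $B^+-B$ is constant, so the learner's response is unchanged and every reward increases by $K$. Finally, the time change $t\mapsto Ct$ cancels the division by $C$ in both the logits and the reward.
\end{proof}

Against discrete-time MWU, the optimizer chooses $x_0,\dots,x_{T-1}\in\Delta_n$ and earns $\sum_jx_j^\top Ay_j$, where $y_j=\softmax(\eta B^\top\sum_{i<j}x_i)$.

\begin{corollary}[Hardness with nonnegative bounded payoffs]
\label{cor:bounded}
For rank-one games with $A,B\in[0,1]^{n\times3}$, a uniform initial state, and $T$ encoded in binary, approximating the optimal value within $1/10$ is NP-hard. This holds against Replicator Dynamics with $\eta=1$, and against discrete-time MWU with $\eta=1/\sqrt T$.
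\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:normalize}. For the second, let the integer $K'$ bound the entries of $A^+$ and $B^+$, and set $C=10K'$. Play $(A^+/C,B^+/C)$ for $T=C^2$ rounds with $\eta=1/C$.

Map a strategy for the unit-horizon game $(A^+,B^+)$ to the sequence of its averages over $T$ equal subintervals. Every sequence arises in this way, and $y_j$ equals the continuous learner's strategy at time $j/T$. Since $\|\dot y\|_1\le2K'$, the discrete reward divided by $C$ is within $2K'^2/T=1/50$ of the continuous reward. An estimate of the discrete value within $1/10$ therefore determines $R^*$ within $1/50+1/(10C)<1/10$.
\end{proof}

\section{Parameterized hardness at polynomial horizons}

We now show that the exponent in Proposition~\ref{prop:dp} must grow with $m$, even at rank one.

\begin{theorem}[No fixed-parameter algorithm]
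\label{thm:param}
Consider approximating $R^*$ within $1/10$ for rank-one games with $A,B\in[0,1]^{n\times m}$, $\eta=1$, $h^0=0$, and $T$ given in unary. This problem is W[1]-hard with parameter $m$, and hence with parameter $\deff$. Under ETH, it has no algorithm running in time $f(m)(nT)^{o(m)}$ times a polynomial in the input length, for any function $f$.
\end{theorem}

An instance of \textsc{Vector Sum} has $k$ lists $(c_{a1},c_{a2},\dots)$, indexed by $a\in[k]$, of vectors in $\mathbb Z^d$. It asks whether one vector can be chosen from each list so that the sum is zero. Let the integer $M\ge2$ bound $k$, $d$, the list lengths, and the absolute values of the entries. We create one row for each pair $(a,j)$. Put $S_a^{(i)}(z)=\sum_jj^iz_{aj}$ and
\[
    q(z)=\sum_a\Bigl(S_a^{(0)}S_a^{(2)}-\bigl(S_a^{(1)}\bigr)^2\Bigr)
        +\sum_a\bigl(kS_a^{(0)}-\one^\top z\bigr)^2
        +\Bigl\|\sum_{a,j}z_{aj}c_{aj}\Bigr\|_2^2.
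\]

\begin{lemma}[A low-rank quadratic]
\label{lem:quadratic}
Let $q_0=1/(16M^6)$. The minimum of $q$ on the simplex is zero on yes-instances and at least $q_0$ on no-instances.
\end{lemma}

\begin{proof}
The $a$th term of the first sum equals $\sum_{j<j'}(j-j')^2z_{aj}z_{aj'}$, so every term of $q$ is nonnegative. All terms vanish at the uniform distribution on a solution.

Conversely, suppose that $q(z)<q_0$. Then $|kS_a^{(0)}-1|\le\sqrt{q_0}\le1/2$, so the largest coordinate $z_{aj_a}$ in list $a$ is at least $1/(2M^2)$. By the first sum, the rest of that list has mass at most $2M^2q_0$. Hence $z$ is within $\ell_1$ distance $\sqrt{q_0}+4M^3q_0=2\sqrt{q_0}$ of the uniform distribution on the rows $(a,j_a)$. By the last term of $q$,
\[
    \frac1k\Bigl\|\sum_ac_{aj_a}\Bigr\|_\infty\le(1+2M)\sqrt{q_0}<\frac1k.
\]
So the integer vector $\sum_ac_{aj_a}$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
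Write each product $S_a^{(0)}S_a^{(2)}$ as a difference of two squares. Then $q=\sum_{i=1}^r\sigma_iL_i^2$, where $r=4k+d\le5M$, $\sigma_i=\pm1$, and the linear forms $L_i$ have coefficients of absolute value at most $M^2$. Set
\[
    m=2r+1,\qquad\rho=\frac1{50M^8},\qquad\Lambda=\frac{24m}{\rho^2q_0}.
\]
For each $i$, give $B$ two columns with logits $\pm\rho L_i(z)$, and set both of their coordinates in $v$ to $-\Lambda\sigma_i$. Add a zero column with coordinate $2\Lambda\sum_i\sigma_i$. Let $A=\one v^\top-B$ and $\eta=T=1$.

Along every trajectory, the softmax denominator $Z=1+2\sum_i\cosh(\rho L_i)$ lies in $[m,2m]$. The endpoint term in Proposition~\ref{prop:decomp} therefore lies in $[-\log2,0]$. Since $|2\cosh b-2-b^2|\le b^4$ for $|b|\le1$,
\[
    v^\top y=-\frac\Lambda Z\sum_i\sigma_i\bigl(2\cosh(\rho L_i)-2\bigr)
    =-\frac mZ\cdot\frac{24\,(q(z)+\chi)}{q_0},
    \qquad|\chi|\le r\rho^2M^8\le\frac{q_0}{24}.
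\]
On a yes-instance, constant play at a zero of $q$ earns at least $-1-\log2>-2$. On a no-instance, homogeneity gives $q(z(t))\ge q_0t^2$, so every strategy earns at most $\int_0^1(1-12t^2)\dd t=-3$. Lemma~\ref{lem:normalize} preserves this gap. It produces a game with payoffs in $[0,1]$, with $m=O(k+d)$, and with $n,T\le M^{O(1)}$.

It remains to recall why \textsc{Vector Sum} is hard. \textsc{Multicolored Clique} is W[1]-hard in the number of colors \cite{fellows}. Label the vertices by integers, and use one coordinate for each ordered pair of distinct colors. Make one list for each color $a$, in which vertex $i$ has entry $i$ in all coordinates $(a,\cdot)$. Make one list for each pair of colors $\{a,b\}$, in which an edge from $i$ of color $a$ to $j$ of color $b$ has entry $-i$ at $(a,b)$ and $-j$ at $(b,a)$. All other entries are zero. Zero sums correspond to multicolored cliques, and $k,d$ depend only on the number of colors. This proves W[1]-hardness.

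Under ETH, \textsc{1-in-3 SAT} with $\nu$ variables and clauses in total has no $2^{o(\nu)}$ algorithm, by sparsification \cite{ipz} and the linear-size reduction from \textsc{3-SAT} \cite{schaefer}. Following \cite{patrascu}, split both the variables and the clauses into $k$ nearly equal groups. List $a$ has one vector for each assignment to the $a$th variable group. Its $b$th coordinate is a base-four number whose digits count the literals made true in each clause of the $b$th group. Subtract the target, in which every digit is one, from each vector of the first list. No carries can occur, so zero sums correspond to solutions. Here $d=k$ and $M=2^{O(\nu/k)}$ for fixed $k$ and large $\nu$. Taking $k$ to be a large constant, an $f(m)(nT)^{o(m)}$ algorithm would solve \textsc{1-in-3 SAT} in time $O(2^{c\nu})$ for every $c>0$.
\end{proof}

\section{Discussion and open questions}

The table summarizes the complexity of computing the value against Replicator Dynamics.
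\begin{center}
\begin{tabular}{@{}p{0.51\linewidth}p{0.43\linewidth}@{}}
\toprule
Game class & Status\\
\midrule
$m=2$ or $\deff\le1$, any rank & Polynomial time, to $\ell$ bits\\
Fixed $m$, constant strategies, any rank & Polynomial time, to $\ell$ bits\\
$m=3$, rank one, binary encoding & NP-hard within $1/10$\\
Rank one, payoffs in $[0,1]$, $\eta=1$, $h^0=0$, unary $T$, error $1/10$ & $(nT)^{O(m)}$ steps; W[1]-hard in $m$; exponent $o(m)$ impossible under ETH\\
\bottomrule
\end{tabular}
\end{center}

We leave two questions open.
\begin{enumerate}[leftmargin=2em]
    \item Our three-action games use a vector $u$ with widely varying entries. Is the three-action problem still hard when $u=\one$, as in the reduction of \cite{overman}?
    \item Is the gap version of the three-action problem in NP? Our yes-instances have short block strategies, but we do not know whether every three-action game has a near-optimal strategy with a short, efficiently checkable description.
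\end{enumerate}

\paragraph{What the second dimension changes.}
On a line, a trajectory can be summarized by its two extreme points and its endpoint, and allocating time along such a route is a convex problem. In the plane, one coordinate can pose a binary choice in each stage while the other adds up the consequences. The symmetry between two of the learner's actions is enough to create those choices.

\begin{thebibliography}{99}

\bibitem{abboud} A.~Abboud, K.~Lewi, and R.~Williams. Losing weight by gaining edges. In \emph{ESA}, 2014.

\bibitem{ahmadi} S.~Ahmadi, A.~Blum, D.~Chakarov, and M.~Dutz. On the power of deception in repeated games. arXiv:2607.23049, 2026.

\bibitem{arkin} E.~M. Arkin, J.~S.~B. Mitchell, and C.~D. Piatko. Bicriteria shortest path problems in the plane. In \emph{Canadian Conference on Computational Geometry}, pages 153--156, 1991.

\bibitem{add} A.~Assos, Y.~Dagan, and C.~Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. In \emph{NeurIPS}, 2024.

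\bibitem{adr} A.~Assos, Y.~Dagan, and N.~Rajaraman. Computational intractability of strategizing against online learners. In \emph{COLT}, 2025.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{braverman} M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg. Selling to a no-regret buyer. In \emph{EC}, 2018.

\bibitem{deng} Y.~Deng, J.~Schneider, and B.~Sivan. Strategizing against no-regret learners. In \emph{NeurIPS}, 2019.

\bibitem{fellows} M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette. On the parameterized complexity of multiple-interval graph problems. \emph{Theoretical Computer Science}, 410:53--61, 2009.

\bibitem{guo} X.~Guo and Y.~Mu. The optimal strategy against Hedge algorithm in repeated games. arXiv:2312.09472, 2023.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

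\bibitem{karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem{murty} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Mathematical Programming}, 39:117--129, 1987.

\bibitem{overman} W.~Overman. Planning against learning in rank-1 games. arXiv:2608.18067, 2026.

\bibitem{patrascu} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

\bibitem{sahni} S.~Sahni. Computationally related problems. \emph{SIAM Journal on Computing}, 3:262--279, 1974.

\bibitem{schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem{su} Y.~Su and E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: Pure when it is easy, hard even when mixed. arXiv:2610.36261, 2026.

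\end{thebibliography}

\clearpage
\appendix
\section{Appendix}

\subsection{Piecewise polynomial approximation}

A \emph{piecewise polynomial} on $\R^k$ is specified by a list of rational polynomials, together with one rational polynomial for each sign pattern that the list realizes. All polynomials are encoded densely. We use two standard facts \cite{bpr}. For fixed $k$, the realizable sign patterns can be listed in polynomial time, and first-order sentences over the reals in $k$ variables can be decided in polynomial time. In particular, for fixed $k$, the sum, maximum or minimum of polynomially many piecewise polynomials can be computed in polynomial time.

We call a function that depends on the input \emph{approximable} if a piecewise polynomial within uniform distance $2^{-\ell}$ of it can be computed in time polynomial in $\ell$ and the input length. We write $2^{\poly}$ for a computable bound of polynomial bit length.

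\begin{lemma}[Softmax]
\label{lem:softmax}
Fix $k$, and let $h:\R^k\to\R^m$ be a rational affine map given as input. Each coordinate of $\softmax(h)$ is approximable, with pieces cut out by hyperplanes.
\end{lemma}

\begin{proof}
For an integer $b$, cut $\R^k$ along the hyperplanes $h_i-h_j\in\{0,b\}$. On each piece, fix a largest logit $h_j$. Replace $\e^{h_i-h_j}$ by zero if $h_i-h_j<-b$. Otherwise replace it by a Taylor polynomial of degree $O(b)$ with error at most $\e^{-b}$. The sum $Z$ of these replacements lies in $[1/2,2m]$ once $m\e^{-b}\le1/2$. Replace $1/Z$ by the first $O(mb)$ terms of $\frac1{2m}\sum_{i\ge0}(1-\frac Z{2m})^i$. The total error is $O(m\e^{-b})$, so $b=O(\ell+\log m)$ suffices.
\end{proof}

\begin{lemma}[Inverse of a polynomial]
\label{lem:inverse}
If a rational polynomial $\vartheta$ is strictly monotone on a rational interval $[a,b]$, then its inverse $\iota$ is approximable on $\vartheta([a,b])$.
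\end{lemma}

\begin{proof}
Let $\vartheta$ have degree $D$ and leading coefficient $c$, and put $\tau=|c|\,2^{-(\ell+3)D}$. Compute rational points within $\tau$ of the real parts of the complex critical values of $\vartheta$. Bisect $\vartheta([a,b])$ repeatedly. Stop at an interval $I$ when $|I|\le\tau$, or when $I$ is farther than $5|I|$ from all the computed points. Only $O(D)$ intervals are split at each level, so polynomially many intervals result.

Suppose that $|I|\le\tau$. By Chebyshev's extremal bound, a degree-$D$ polynomial with leading coefficient $c$ varies by at least $|c|(l/4)^D$ on an interval of length $l$. So $\iota(I)$ has length at most $2^{-\ell-1}$, and a constant approximates $\iota$ on $I$.

Otherwise, the open complex $4|I|$-neighborhood of $I$ is convex and contains no critical value. Hence $\iota$ extends holomorphically to it. Cauchy's root bound gives $|\iota|\le K=2^{\poly}$ there, so $|\iota^{(j)}|/j!\le K(4|I|)^{-j}$ on $I$. Interpolation at $j$ equally spaced nodes thus has error at most $K4^{-j}$. The values at the nodes can be computed by bisection, and their errors are amplified by a factor of at most $2^j$. A polynomial $j$ suffices.
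\end{proof}

\begin{lemma}[Truncated integrals]
\label{lem:integral}
Let $K$ be rational and let $\vartheta$ be approximable on $[-K,K]$. Then $r\mapsto\int_{-K}^r\vartheta$ and $(r,E)\mapsto\int_{-K}^r(\vartheta-E)_+$ are approximable for $|r|,|E|\le K$.
\end{lemma}

\begin{proof}
We may assume that $\vartheta$ is a piecewise polynomial. Both integrands are bounded by $2^{\poly}$, so we may delete exponentially small neighborhoods of the breakpoints and isolated critical points of $\vartheta$. This leaves polynomially many rational intervals $[a,b]$, on each of which $\vartheta$ is constant or a strictly monotone polynomial. It suffices to treat one such interval.

Let $\bar r$ be the point of $[a,b]$ nearest to $r$. The contribution to the first integral is a polynomial in $\bar r$. For the second, the case of constant $\vartheta$ is immediate. If $\vartheta$ is increasing, let $\bar E$ be the point of $\vartheta([a,b])$ nearest to $E$. The contribution is
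\[
    \int_{\min\{\bar r,\iota(\bar E)\}}^{\bar r}(\vartheta-E).
\]
This is a polynomial in $E$ and the two limits of integration, and it is $2^{\poly}$-Lipschitz in the lower limit. Replace $\iota$ by its approximation from Lemma~\ref{lem:inverse}. The decreasing case is symmetric.
\end{proof}

\subsection{One-dimensional learners}

If $\deff\le1$, then $B(I_m-\frac1m\one\one^\top)=dw^\top$ for rational vectors $d$ and $w$. The learner's strategy depends only on $r(t)=d^\top z(t)$. With $f(r)=A\softmax(\eta(h^0+rw))$, the problem becomes
\begin{equation}
    R^*=\sup_x\int_0^Tx^\top f(r)\dd t,\qquad\dot r=d^\top x,\qquad r(0)=0.
    \label{eq:scalar}
\end{equation}
Each $f_i$ is approximable by Lemma~\ref{lem:softmax}. Each is also bounded by $K$ and $K$-Lipschitz, for some $K=2^{\poly}$.

We may assume that $d$ has both a positive and a negative coordinate. To arrange this, add two artificial rows to \eqref{eq:scalar}, with velocities $\pm1$ and constant reward $-C$, where $C=K+TK(1+|d_1|)$. If a strategy puts total mass $\mu$ on them, move that mass to row $1$. The moved mass gains at least $(C-K)\mu$. The state changes by at most $(1+|d_1|)\mu$, so the remaining mass loses at most $TK(1+|d_1|)\mu$. The value is therefore unchanged.

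We next put a price $E$ on time, as in the classical energy method for autonomous variational problems. For $\sigma\in\{\pm1\}$, define
\[
    F_\sigma(r,E)=\max_{i:\,\sigma d_i>0}\frac{f_i(r)-E}{|d_i|},
    \qquad
    S(r)=\max\{x^\top f(r):x\in\Delta_n,\ d^\top x=0\}.
\]
A \emph{route} is a triple $\mathbf r=(r_1,r_2,r_3)$, with $r_0=0$. Its $j$th leg $Q_j$ is the interval between $r_{j-1}$ and $r_j$. Its direction $\sigma_j$ is the sign of $r_j-r_{j-1}$, chosen arbitrarily if that difference is zero. Put
\[
    E_0(\mathbf r)=\max_{Q_1\cup Q_2\cup Q_3}S,
    \qquad
    H(\mathbf r,E)=ET+\sum_{j=1}^3\int_{Q_j}F_{\sigma_j}(r,E)\dd r.
\]

\begin{lemma}[Three legs and one price]
\label{lem:dual}
\begin{equation}
\boxed{
    R^*=\sup_{\mathbf r}\ \inf_{E\ge E_0(\mathbf r)}H(\mathbf r,E).}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $E\ge S(r)$. Then $f_i(r)\le E$ whenever $d_i=0$. Also $F_+(r,E)+F_-(r,E)\le0$, because two rows of opposite directions, mixed with weights proportional to $1/|d_i|$, have zero velocity. It follows that
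\begin{equation}
    f_i(r)-E\le\sigma d_iF_\sigma(r,E)\qquad\text{for every row $i$ and both signs $\sigma$.}
    \label{eq:calibration}
\end{equation}
Given a strategy, let $r_1,r_2$ be the two extreme values of $r(t)$ in the order first visited, and let $r_3=r(T)$. Split $[0,T]$ at those two visits. For any $E\ge E_0(\mathbf r)$, average \eqref{eq:calibration} over $x(t)$, using $\sigma=\sigma_j$ on the $j$th part. Integrating gives $R(x)\le H(\mathbf r,E)$. This proves the upper bound on $R^*$.

For the lower bound, fix a route. On each leg, choose a measurable probability vector $\nu(r)$ on the rows that move in the direction of that leg. The leg can be traversed by playing $x_i\propto\nu_i(r)/|d_i|$ at position $r$, since elapsed time is then a bi-Lipschitz function of position. The traversal takes time $\int\sum_i\nu_i/|d_i|\dd r$ and earns $\int\sum_i\nu_if_i/|d_i|\dd r$. Both are linear and weak-$*$ continuous in $\nu$. So the pairs (time, reward) obtained for the whole route form a nonempty compact convex set.

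We may also wait for any length of time at a point of the route where $S=E_0(\mathbf r)$. This adds the ray spanned by $(1,E_0(\mathbf r))$ to that set. Let $V(t)$ be the largest reward with time exactly $t$ in the enlarged set, or $-\infty$ if there is none. Then $V$ is proper, concave and upper semicontinuous. Maximizing pointwise over $\nu$ shows that
\[
    \sup_t\,\bigl(V(t)-Et\bigr)=
    \begin{cases}
        H(\mathbf r,E)-ET,&E\ge E_0(\mathbf r),\\
        +\infty,&E<E_0(\mathbf r).
    \end{cases}
\]
By the Fenchel--Moreau theorem, $V(T)=\inf_{E\ge E_0(\mathbf r)}H(\mathbf r,E)$. Since $V(T)\le R^*$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onedim}]
Fix $\sigma$. Let $e_1>\dots>e_s$ be the distinct values of $1/|d_i|$ among the rows with $\sigma d_i>0$. Let $g_j(r)$ be the maximum of $e_jf_i(r)$ over those rows with $1/|d_i|=e_j$. Then $F_\sigma=\max_j(g_j-e_jE)$. For $k<s$, all maximizing indices are at most $k$ exactly when
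\[
    E<\vartheta_k(r):=\max_{i\le k}\ \min_{j>k}\frac{g_i(r)-g_j(r)}{e_i-e_j}.
\]
This determines the slope of $F_\sigma$ in $E$ almost everywhere, and $F_\sigma=g_s-e_sE$ for large $E$. Hence
\begin{equation}
    F_\sigma(r,E)=g_s(r)-e_sE+\sum_{k<s}(e_k-e_{k+1})\bigl(\vartheta_k(r)-E\bigr)_+.
    \label{eq:hinges}
\end{equation}
The functions $g_j$ and $\vartheta_k$ are approximable. So is $S$, since it is a maximum over the $O(n^2)$ vertices of $\{x\in\Delta_n:d^\top x=0\}$.

Choose $E_1=2^{\poly}$ exceeding $|S|+1$ and every $|\vartheta_k|$, for both signs $\sigma$. For $E\ge E_1$, equation \eqref{eq:hinges} shows that $H$ is affine in $E$ with slope $T-T_{\min}(\mathbf r)$, where
\[
    T_{\min}(\mathbf r)=\sum_{j=1}^3\frac{|r_j-r_{j-1}|}{\max_i\sigma_jd_i}.
\]
Routes with $T_{\min}>T$ have infimum $-\infty$ and can be dropped. The other routes satisfy $|r_j|\le T\|d\|_\infty$, and for them we may restrict to $E\le E_1$. By \eqref{eq:hinges} and Lemma~\ref{lem:integral}, $H$ is approximable on the resulting bounded region of $\R^4$.

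Replace $H$ and $S$ by piecewise polynomials $\widetilde H$ and $\widetilde S$ with error $2^{-\ell'}$. Since $H$ is $2^{\poly}$-Lipschitz in $E$, this changes the value in Lemma~\ref{lem:dual} by at most $2^{\poly}2^{-\ell'}$. That is below $2^{-\ell-1}$ for a polynomial $\ell'$. For a rational $c$, consider the sentence
\begin{multline*}
    \exists\mathbf r:\ T_{\min}(\mathbf r)\le T\ \text{ and }\ \forall E\in[-E_1,E_1]:\\
    \Bigl[\bigl(\forall r\in Q_1\cup Q_2\cup Q_3:\ \widetilde S(r)\le E\bigr)\Rightarrow\widetilde H(\mathbf r,E)\ge c\Bigr].
\end{multline*}
It has five variables and polynomial size, so it can be decided in polynomial time. Binary search on $c$ computes $R^*$ to $\ell$ bits.
\end{proof}

\subsection{Constant strategies and discretization}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
A constant strategy $x$ earns $\int_0^Ta^\top\softmax(\eta(h^0+tb))\dd t$, where $(a,b)=(A^\top x,B^\top x)$. The pair $(a,b)$ ranges over the convex hull of $n$ points in $\R^{2m}$. For fixed $m$, linear inequalities describing this polytope can be computed in polynomial time.

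Replace softmax by its approximation on $\R^m$ from Lemma~\ref{lem:softmax}. The line $h^0+tb$ meets a hyperplane $g^\top h=c$ at time $(c-g^\top h^0)/g^\top b$, unless $g^\top b=0$. The signs of polynomially many affine functions of $b$ determine the order of these times, their positions relative to $0$ and $T$, and the pieces visited. For each sign pattern, the integral is a rational function of $(a,b)$ of polynomial degree and bit length. Whether it exceeds a given threshold somewhere on the polytope is thus a sentence of polynomial size in $2m$ variables. Binary search completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Let $\tau=1/(CnT^2)$ for a large absolute integer $C$. Rounding $B$ to multiples of $\tau$ changes the logits by at most $\tau T$, and so changes each reward by $O(\tau T^2)$.

Given $x$, build a pure strategy $x'$ on slots of length $\tau$. In each slot, play a row $i$ with $z'_i\le z_i$ at the start of the slot. Then $z'_i-z_i\le\tau$ for all rows at all times, so $\|z'-z\|_1\le2n\tau$. We have
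\[
    R(x')-R(x)=\int_0^Tx'^\top A(y'-y)\dd t+\int_0^T(x'-x)^\top Ay\dd t.
\]
The first integral is $O(n\tau T)$ because softmax is Lipschitz. The second is $O(n\tau T)$ by integration by parts and $\|\dot y\|_1\le2$.

Under such pure strategies, the learner's state at the start of each slot lies in $\tau^2\mathbb Z^m\cap[0,T]^m$. This set has $(nT)^{O(m)}$ points. Freezing $y$ within each slot costs a further $O(\tau T)$. Dynamic programming over the $T/\tau$ slots therefore approximates $R^*$ within $1/10$ when $C$ is large enough.
\end{proof}

\end{document}
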